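# Short Inner Iterations of Varying Length Give the Simplified Jacobi–Davidson Method a Nearly Optimal Local Convergence Rate

Claude

*Autonomous unpublished manuscript*

Consider the simplified Jacobi–Davidson method for a simple smallest eigenvalue of a Hermitian matrix with relative gap at least $1/\kappa$. If every correction equation receives the same number $m$ of conjugate gradient steps, the worst-case work per digit is at least of order $\kappa/m$. We prove that varying the inner iteration number avoids this loss in exact arithmetic. For every $\delta\in(0,1]$ and all sufficiently large $\kappa$, we construct random inner iteration numbers, none larger than $\kappa^\delta$, with expected work $O(\sqrt\kappa\,(\ln\kappa)^{30/\delta})$ per digit. They depend on the matrix only through $\kappa$. With the numbers 1 and 40 alone, the expected work is $O(\kappa e^{-\sqrt{\ln\kappa}/50})$. For the eigenvalue problem, these bounds hold in a sufficiently small neighborhood of the eigenvector. For restarted conjugate gradients on Hermitian positive definite systems with condition number at most $\kappa$, they hold for every starting vector.

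## 1. Introduction

Let $A$ be a Hermitian matrix with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. We want to compute its smallest eigenpair, given a bound $\kappa$ for the inverse relative gap:

$$Ax_1=\lambda_1x_1,\qquad \|x_1\|=1,\qquad \frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1}\le\kappa. \tag{1}$$

For a unit vector $u$ with $\theta=u^*Au$ and $r=Au-\theta u$, the Jacobi–Davidson (JD) method [1] approximately solves the correction equation

$$(I-uu^*)(A-\theta I)(I-uu^*)t=-r,\qquad t\perp u. \tag{2}$$

The simplified method then replaces $u$ by $(u+t)/\|u+t\|$. We suppose that the $k$th correction equation receives $m_k$ unpreconditioned conjugate gradient (CG) steps.

The basic question about this inner–outer iteration is how large $m_k$ has to be; see [2–6]. Zhao and Guo [6] derived a sufficient number of order $\sqrt\kappa\ln\kappa$, and observed that their estimate stays roughly constant during the outer iteration. Constant numbers much smaller than $\sqrt\kappa$ are expensive. Near $x_1$, the method behaves like restarted CG, and a constant restart length $m$ can require order $\kappa/m$ steps per digit. Unrestarted CG requires order $\sqrt\kappa$, which is optimal even among randomized matrix–vector algorithms [7].

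It is natural to attribute this loss to the information discarded at each restart. We show that almost all of it can be avoided by varying the restart length. In exact arithmetic, and for sufficiently large $\kappa$, we construct random sequences $(m_k)$ that reduce $\theta-\lambda_1$ by a factor $\varepsilon$ in at most $2K\lceil\ln(1/\varepsilon)\rceil$ expected inner steps, where

1. $K=\sqrt\kappa\,(\ln\kappa)^{30/\delta}$ and every $m_k\le\kappa^\delta$, for any fixed $\delta\in(0,1]$; or
2. $K=\kappa e^{-\sqrt{\ln\kappa}/50}$ and every $m_k\in\{1,40\}$.

The sequences can be drawn before the computation starts. The starting vector must lie in a neighborhood of $x_1$ whose size depends only on $\kappa$ and $K$. For positive definite linear systems there is no such restriction. For example, with at most $\kappa^{0.01}$ inner steps, the exponent of $\kappa$ falls from $0.99$ to $1/2$, up to logarithms.

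We should point out the closest earlier work. Akaike [8] and Forsythe [9] studied the alternating behavior and the monotone reduction factors of restarted CG with constant length. Vecharynski and Langou [10] proved a related monotonicity for GMRES. Lemma 2.2 below is a form of these classical identities, which we use for many shifts simultaneously. Baker, Jessup, and Kolev [11] showed experimentally that repeatedly decreasing the restart length can accelerate GMRES. Gonzaga and Schneider [12] used short gradient steps to provoke long exact line searches.

Young [13] obtained the optimal rate by prescribing Chebyshev step sizes. Here no step size can be prescribed, since the zeros of each inner polynomial are Ritz values of the current residual. We know of no earlier worst-case bound that improves the order $\kappa/m$ solely by varying restart lengths bounded by $m$.

The rest of the paper has four parts. Section 2 reduces the JD iteration to restarted CG. Section 3 analyzes nonincreasing sequences of inner iteration numbers. Section 4 constructs the two random sequences and estimates the total iteration number. Section 5 contains concluding remarks.

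## 2. Preliminaries

The method is stated in Algorithm 1.

> **Algorithm 1: The inexact simplified JD iteration.**
> Given a unit vector $u_0$ and positive integers $m_0,m_1,\dots$, for $k=0,1,\dots$ do
>
> 1. Compute $\theta_k=u_k^*Au_k$ and $r_k=Au_k-\theta_ku_k$.
> 2. Obtain $t_k$ from $m_k$ CG steps for (2), starting from zero and stopping earlier if the solution is exact.
> 3. Set $u_{k+1}=(u_k+t_k)/\|u_k+t_k\|$.

The iterates are unchanged by shifting and scaling $A$, so we take $\lambda_1=0$ and $\lambda_n=1$. The restriction $B$ of $A$ to $x_1^\perp$ then has its spectrum in $\mathcal I=[1/\kappa,1]$.

For any Hermitian $B$ with spectrum in $\mathcal I$, let $P_Y$ be the spectral projector for a set $Y$. For $s>-1/\kappa$, put

$$\langle y,z\rangle_s=y^*(B+sI)^{-1}z,\qquad \|y\|_s^2=\langle y,y\rangle_s .$$

A norm without a subscript is Euclidean. If $y$ is the residual of a linear system with matrix $B$, then $\|y\|_0$ is the energy norm of the error.

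A *cycle* of restarted CG of length $m_k$ maps a residual $y_k$ to $y_{k+1}=p_k(B)y_k$. The polynomial $p_k$ minimizes $\|p(B)y_k\|_0$ subject to $\deg p\le m_k$ and $p(0)=1$. We use two standard facts [14]. The vector $y_{k+1}$ is orthogonal to $f(B)y_k$ whenever $\deg f<m_k$. If $y_{k+1}\ne0$, then $p_k$ has $m_k$ zeros, all in $\mathcal I$.

Let $\tau_k$ be the sum of the reciprocals of these zeros. For $\lambda\ge0$,

$$|p_k(\lambda)|\le p_k(-\lambda),\qquad 1+\tau_k\lambda\le p_k(-\lambda)\le e^{\tau_k\lambda}. \tag{3}$$

If $\lambda$ does not exceed the smallest zero, then also $0\le p_k(\lambda)\le e^{-\tau_k\lambda}$. The product $q_k=p_kp_{k+1}$ satisfies the same inequalities with $\tau_k+\tau_{k+1}$. On $\mathcal I$ we have $|p_k|\le\kappa^{m_k}$.

The first lemma is a uniform version of the familiar local relation between JD and CG; compare [2].

**Lemma 2.1.** *Let $\kappa>1$, $K\ge1$, and $\xi>0$. There is $c=c(\kappa,K,\xi)\in(0,1/2)$ with the following property. Suppose that $0<\theta_0\le c\lambda_2$. Write $u_0$ as a multiple of $x_1+w_0$ with $w_0\perp x_1$, and run restarted CG from $y_0=Bw_0$ with the same numbers $m_k$. Then Algorithm 1 is well defined, $\theta_k$ is nonincreasing, and*

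$$\left|\frac{\theta_k}{\theta_0}-\frac{\|y_k\|_0^2}{\|y_0\|_0^2}\right|\le\xi\qquad\text{whenever } m_0+\dots+m_{k-1}\le K. \tag{4}$$

*Proof.* If $\theta<\lambda_2/2$, the operator in (2) is positive definite on $u^\perp$; see [2] or [6, Lemma 4.1]. The Galerkin condition $t^*(r+(A-\theta I)t)=0$ gives

$$(u+t)^*(A-\theta I)(u+t)=-t^*(A-\theta I)t\le0.$$

This proves the first two assertions.

The inner Krylov space is the orthogonal complement of $u$ in $\operatorname{span}\{u,Au,\dots,A^mu\}$. Hence the quantities in (4) are unchanged when $A$ is compressed to $\operatorname{span}\{x_1,w_0,Bw_0,\dots,B^{\lceil K\rceil}w_0\}$. We may therefore assume that the dimension is bounded in terms of $K$, so that $B$ ranges over a compact set.

Let $C_m(H,v)$ be the $m$th CG iterate for $Hz=v$, where $H$ is positive definite. It is homogeneous in $v$. It is continuous in $(H,v)$ wherever the Krylov space has dimension $m$. At any other point, $H^{-1}v=f(H)v$ for some $f$ of degree less than $m$. At nearby points the CG error is at most the error given by this same $f$, so $C_m$ is continuous there too.

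Let $u=(x_1+w)/\|x_1+w\|$ with $w\perp x_1$ and $w\to0$. The operator in (2), with $uu^*$ added, tends to $A+x_1x_1^*$. Also $r=Bw+O(\|w\|^2)$. Thus one outer step replaces $w$ by

$$w-C_m(B,Bw)+o(\|w\|),$$

uniformly in $B$ and in the direction of $w$. Uniform continuity and induction give $w_k=B^{-1}y_k+o(\|w_0\|)$ for the finitely many sequences allowed in (4). The result follows from $\theta_k=\|Bw_k\|_0^2/(1+\|w_k\|^2)$ and $\|w_0\|^2\le c/(1-c)$. $\square$

For $y_{k+1}\neq0$, define

$$a_k(s)=\ln\frac{p_k(-s)\|y_k\|_s}{\|y_{k+1}\|_s}. \tag{5}$$

This is the progress that the cycle would make on the system with matrix $B+sI$.

**Lemma 2.2.** *If $y_{k+1}\ne0$ and $s>-1/\kappa$, then*

$$e^{-a_k(s)}=\min_{\deg f\le m_k,\ f(-s)=1}\frac{\|f(B)y_k\|_s}{\|y_k\|_s}\le1. \tag{6}$$

*If also $m_{k+1}\le m_k$ and $y_{k+2}\ne0$, then*

$$\frac{\langle y_k,y_{k+2}\rangle_s}{\|y_k\|_s\|y_{k+2}\|_s}=e^{a_{k+1}(s)-a_k(s)}. \tag{7}$$

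*In that case $a_{k+1}(s)\le a_k(s)$.*

*Proof.* Write a real polynomial $f$ of degree at most $m_k$ as $f(-s)+(\lambda+s)g(\lambda)$. Orthogonality gives

$$\langle f(B)y_k,y_{k+1}\rangle_s=f(-s)\langle y_k,y_{k+1}\rangle_s=\frac{f(-s)}{p_k(-s)}\|y_{k+1}\|_s^2,$$

where the second equality follows from the first with $f=p_k$. The Cauchy–Schwarz inequality gives (6), with equality for $f=p_k/p_k(-s)$. Taking $f=p_{k+1}$ gives (7). $\square$

From now on $L=\ln\kappa$. Except in Lemma 3.1, $\kappa$ exceeds a threshold that depends only on the fixed parameters $\delta$ and $b$ below.

Scale a finite run of cycles so that its first residual has $\|y_0\|_0=1$. We call the run *stalled* if its last residual has $\|\cdot\|_0$-norm at least $e^{-1}$. Since this norm never increases, a run that is not stalled has no stalled continuation.

**Lemma 2.3.** *In a stalled run, for all residuals $y_i,y_j$ and all $s\ge0$,*

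$$\sum_k a_k(0)\le1,\quad \sum_k\tau_k\le3\kappa,\quad \frac1{e\sqrt\kappa}\le\|y_j\|\le1,\quad \left|\ln\frac{\|y_i\|_s}{\|y_j\|_s}\right|\le\frac L2+1. \tag{8}$$

*Moreover, a cycle $j$ of the run has $a_j(s)\ge1/3$ if there are a set $E$ and a polynomial $g$ with*

$$\deg g\le m_j,\quad |g|\le1\text{ on }E,\quad g(-s)\ge3,\quad \|g(B)(I-P_E)y_j\|\le\kappa^{-2}. \tag{9}$$

*Proof.* The first inequality in (8) follows by telescoping. The third follows from the spectral bounds. The fourth holds because $\lambda/(\lambda+s)$ varies by a factor of at most $\kappa$ on $\mathcal I$.

For the second, take $s=-1/(2\kappa)$. Then $\|y\|_0\le\|y\|_s\le\sqrt2\|y\|_0$, and (6) gives $\|y_{k+1}\|_s\le e^{-\tau_k/(2\kappa)}\|y_k\|_s$. Hence $e^{-1}\le\sqrt2\exp(-\sum\tau_k/(2\kappa))$, which gives the claim.

Finally, (9) and (8) give $\|g(B)y_j\|_s\le(1+e/\kappa)\|y_j\|_s\le2\|y_j\|_s$. By (6), $a_j(s)\ge\ln(3/2)>1/3$. $\square$

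## 3. Convergence Analysis of the Restarted Iteration

We begin with the classical example for constant inner iteration numbers. Let $T_m$ be the Chebyshev polynomial of degree $m$.

**Lemma 3.1.** *For $\kappa>1$ and $m\ge1$, there are $B$ and $y_0$ such that restarted CG with constant length $m$ multiplies $\|y_k\|_0$ in every cycle by*

$$T_m\left(\frac{\kappa+1}{\kappa-1}\right)^{-1}\ge\exp\left(-\frac{2m^2}{\kappa-1}\right). \tag{10}$$

*For the corresponding $A$ and each $\varepsilon\in(0,1)$, there are starting vectors arbitrarily close to $x_1$ from which Algorithm 1 with $m_k=m$ needs at least $(\kappa-1)\ln(1/\varepsilon)/(4m)$ inner steps to reach $\theta_k\le\varepsilon\theta_0$.*

*Proof.* Let $B$ be diagonal, with the $m+1$ Chebyshev extreme points of $\mathcal I$ as entries. Let the squared components of $y_0$ be $1/2,1,\dots,1,1/2$. For these weights, the Chebyshev polynomial of degree $m$ on $\mathcal I$ is orthogonal to all polynomials of lower degree. Its modulus is the same at all nodes, so the weights are reproduced up to scaling. Since $\ln T_m(1+z)\le m^2z$ for $z\ge0$, we obtain (10). The last assertion follows from Lemma 2.1 with $\xi$ small. $\square$

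We now study nonincreasing lengths. Let $S$ consist of $0$ and the powers of two in $[\kappa^{-2},\kappa]$, so that $|S|\le5L$. Consecutive points $s<s'$ of $S$ satisfy $\|y\|_{s'}\le\|y\|_s\le\sqrt2\|y\|_{s'}$.

**Lemma 3.2.** *Let $m_{j+1}\le m_j$, $y_{j+2}\ne0$, $\bar s\in S$, and $0<\eta\le1/10$. Suppose that*

$$a_j(0)\le\eta,\qquad a_j(s)-a_{j+1}(s)\le\eta^2\quad\text{for all } s\in S,\ s<\bar s. \tag{11}$$

*Then*

$$|\ln q_j(-\bar s)-a_j(\bar s)-a_{j+1}(\bar s)|\le15L\eta. \tag{12}$$

*Proof.* Put $\gamma(s)=\|y_{j+2}\|_s/\|y_j\|_s$. The left side of (12) is $|\ln\gamma(\bar s)|$, and $|\ln\gamma(0)|\le2\eta$. For $s\in S$ with $s<\bar s$, (7) gives

$$\|y_{j+2}/\gamma(s)-y_j\|_s\le\sqrt2\,\eta\|y_j\|_s.$$

At the next point $s'$ of $S$, it follows that $|\gamma(s')/\gamma(s)-1|\le2\eta$. Thus $|\ln\gamma(s')-\ln\gamma(s)|\le2.5\eta$. Summing over $S$ proves (12). $\square$

Consider consecutive residuals of a stalled run, renumbered as $y_1,\dots,y_{N+1}$, with $m_1\ge\dots\ge m_N$. Define

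$$s_j=\min\{s\in S:\ s>0,\ a_j(s)\ge1/8\},\qquad \sigma_j=1/s_j.$$

The set contains the largest point of $S$, by (3), (8), and $\tau_j\ge1$. By Lemma 2.2, the sequence $\sigma_j$ is nonincreasing. It takes at most $5L$ values. Call $j<N$ *regular* if (11) holds with $\bar s=s_j$ and $\eta=1/(240L)$.

**Lemma 3.3.** *All but $O(L^3)$ indices $j<N$ are regular, with an absolute implied constant. Furthermore,*

$$\sigma_j/16\le\tau_j+\tau_{j+1}\le\sigma_j\qquad\text{for regular } j, \tag{13}$$

$$j\sigma_j\le64(\tau_1+\dots+\tau_j)\le192\kappa\qquad\text{for } L^4\le j\le N. \tag{14}$$

*For $j\le N$ and $Y=[\alpha,1/(2\sigma_j)]$ with $\alpha>0$,*

$$\|P_Yy_{N+1}\|\le\exp\Big(L^5-\frac\alpha{32}\sum_{i=j}^{N-1}\sigma_i\Big). \tag{15}$$

*Proof.* Fix a positive $s\in S$. The nonnegative differences $a_j(s)-a_{j+1}(s)$, summed over indices with $s<s_j$, total at most $1/8$. For $s=0$ we have $\sum a_j(0)\le1$. Hence at most $O(L\eta^{-2})=O(L^3)$ indices violate (11).

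For regular $j$, Lemma 3.2 gives $\ln q_j(-s_j)\ge1/8-1/16$. With (3), this proves the lower bound in (13). By (8), $s_j\ge1/(48\kappa)$, so $s_j/2\in S$. Lemma 3.2 at this point gives

$$1+(\tau_j+\tau_{j+1})s_j/2\le q_j(-s_j/2)\le e^{5/16}<3/2,$$

which is the upper bound. If $j\ge L^4$, at least $j/2$ indices below $j$ are regular. Summing (13) over them proves (14).

Finally, let $\lambda\in Y\cap\mathcal I$ and $i\ge j$. Then $1/\kappa\le\lambda\le s_i/2$, so $s_i/2\in S$. By (3) and (8), $|p_i(\lambda)|\le p_i(-s_i/2)\le\kappa$. If $i$ is regular, all zeros of $q_i$ exceed $\lambda$ by (13), so $|q_i(\lambda)|\le e^{-\lambda\sigma_i/16}$. Since $\lambda\sigma_i\le1/2$ also for irregular $i$,

$$\prod_{i=j}^N|p_i(\lambda)|^2=|p_j(\lambda)p_N(\lambda)|\prod_{i=j}^{N-1}|q_i(\lambda)|\le\exp\Big(O(L^4)-\frac\lambda{16}\sum_{i=j}^{N-1}\sigma_i\Big).$$

Together with $\|y_j\|\le1$, this proves (15). $\square$

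Estimate (15) controls the lower part of the spectrum. For the upper part we stop at a random index. Near most indices, the polynomials $q_j$ hardly change. A component that they damp is then very small because of the preceding cycles. A component that they amplify is also very small, because otherwise the residual would become too large if the cycles were continued.

**Lemma 3.4.** *Fix $\delta\in(0,1]$ and an integer $b\ge1$. Let $d$ be an integer with $\kappa^{\delta/2}\le M\le d$, and put $h=\lceil d/L^2\rceil$ and $\omega=M^{-1/10}$. Continue a stalled run from its last residual $y_1$ by $4d$ cycles of nonincreasing length, with $m_j=b$ for $j\ge d$.*

*For all but at most $6d/L$ integers $N\in(2d,3d]$, either the run ending at $y_{N+1}$ is not stalled, or all the following statements hold. The run ending at $y_{N+2}$ is stalled, $N$ is regular, $\sigma_{N-h}=\sigma_N$, and*

$$\|(I-P_Z)y_{N+1}\|\le e^{-2d/M},\qquad Z=\{\lambda\in\mathcal I:\ |1-q_N(\lambda)^2|\le\omega q_N(-\lambda)^2\}. \tag{16}$$

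We call $N$ *admissible* in the second case.

*Proof.* Let $N^*\le4d$ be the largest index for which the run ending at $y_{N^*+1}$ is stalled. We need only consider $N\le N^*$, and may assume $N^*>2d$. Put $v=\lceil d/\sqrt M\rceil$ and $\eta=M^{-1/8}$.

The sequence $\Phi_j=\sum_{s\in S}a_j(s)$ is nonnegative and nonincreasing. Since $p_d(-s)\le(1+\kappa^2)^b$ on $S$, (8) gives $\Phi_d\le20bL^2$. Discard $N$ if

$$N+v+1>N^*,\quad\text{or}\quad\sigma_{N-h}\ne\sigma_N,\quad\text{or}\quad\Phi_{N-v}-\Phi_{N+v+1}>\eta^2.$$

The number of discarded indices is at most

$$v+1+5Lh+20bL^2(2v+1)\eta^{-2}\le6d/L.$$

Fix a remaining $N$, and write $q=q_N$. For $|j-N|\le v$, monotonicity and (8) give $a_j(0)\le1/d\le\eta$. Thus $N$ is regular, and Lemma 3.2 applies to each such $j$ at every point of $S$. Since $a_j(s)$ and $a_{j+1}(s)$ are within $\eta^2$ of $a_N(s)$, we get

$$|q_j(-s)-q(-s)|\le40L\eta\,q(-s),\qquad s\in S.$$

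For $\lambda\in\mathcal I$, interpolate $q_j-q$ at the negatives of the $2b+1$ largest points of $S$ not exceeding $\lambda$. These points are consecutive powers of two, and the largest exceeds $\lambda/2$. By scaling, the Lagrange basis polynomials at $\lambda$ are bounded in terms of $b$ alone. Therefore

$$|q_j(\lambda)-q(\lambda)|\le C_bL\eta\,q(-\lambda)\le\tfrac14\omega q(-\lambda). \tag{17}$$

If $\lambda\in\mathcal I\setminus Z$, then $\big||q(\lambda)|-1\big|>\omega q(-\lambda)/2$, because $1+|q(\lambda)|\le2q(-\lambda)$. By (17), $\mathcal I\setminus Z$ splits into sets $Y_-$ and $Y_+$ such that, for all $|j-N|\le v$,

$$|q_j|\le1-\omega/4\ \text{ on }Y_-,\qquad |q_j|\ge1+\omega/4\ \text{ on }Y_+.$$

Let $k=\lfloor v/2\rfloor$. Using $\|y_{N+1-2k}\|\le1$ on $Y_-$ and $\|y_{N+1+2k}\|\le1$ on $Y_+$, we obtain

$$\|(I-P_Z)y_{N+1}\|\le2(1+\omega/4)^{-k}\le2\exp(-dM^{-3/5}/15)\le e^{-2d/M}.\qquad\square$$

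We next define the property that will be passed from one group of cycles to the next. A residual $y$ is *$(d,F,b)$-localized* if there is a set $E\subseteq\mathcal I$ with

$$\|(I-P_E)y\|\le e^{-dL^3} \tag{18}$$

such that, for each integer $\nu\ge1$, some polynomial $g_\nu$ of degree at most $b\nu$ satisfies

$$|g_\nu|\le1\text{ on }E,\qquad |g_\nu|\le\kappa^{3b\nu}\text{ on }\mathcal I,\qquad g_\nu(-s)\ge1+\frac{2\nu^2sF}{d^2}\quad(s\ge0). \tag{19}$$

Informally, the residual behaves for about $d$ steps as though the spectral interval were $[0,d^2/F]$, at the price of a factor $b$ in the degree. The next theorem divides $d$ by a fixed power of $\kappa$ and loses only logarithms in $F$.

**Theorem 3.1.** *Fix $\delta\in(0,1]$ and an integer $b\ge1$, and put*

$$R=\lceil300b/\delta\rceil,\qquad b'=(1+R)^{4b}. \tag{20}$$

*Let $\kappa$ be sufficiently large, and let $M$ be the power of two in $[\kappa^{\delta/2},2\kappa^{\delta/2})$. Suppose that a stalled run ends at a $(d,F,b)$-localized residual $y_1$, where $d\ge L^5$ is a power of two and*

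$$\max\{d^2,\kappa L^{15}\}\le F\le\kappa^2.$$

*Continue with the lengths*

$$m_j=b\min\{M,\lceil d/j\rceil\},\qquad j=1,2,\dots. \tag{21}$$

*For at least half of the integers $N\in(2d,3d]$, either the run ending at $y_{N+1}$ is not stalled, or $y_{N+1}$ is $(d',F/L^{15},b')$-localized for some power of two $d'\in[L^5,d/M]$.*

*Proof.* Define $N^*\le4d$ as in the preceding proof. If $N^*\le2d$, there is nothing to prove, so assume $N^*>2d$.

*Step 1: a lower bound for $\sigma_j$.* Since $d\le\kappa$,

$$\sum_{j\le4d}m_j\le2bdL. \tag{22}$$

For $j\le N^*$, put $\nu=m_j/b\le d$. By (18), (19), and (22),

$$\|g_\nu(B)(I-P_E)y_j\|\le\exp(3bdL+2bdL^2-dL^3)\le\kappa^{-2}.$$

Thus (9) holds whenever $s\ge d^2/(\nu^2F)$, and this threshold lies in $[\kappa^{-2},1]$. Consequently $s_j\le2d^2/(\nu^2F)$, and

$$j^2\sigma_j\ge F/2\qquad\text{for } d/M\le j\le N^*. \tag{23}$$

*Step 2: the choice of $d'$.* Call a power of two $j\in[L^4,2d]$ *strong* if $j^2\sigma_j\ge F/2$. By (14), every strong $j$ is at least $F/(384\kappa)\ge L^{14}$. The power of two in $[L^4,2L^4)$ is therefore not strong, and (23) forces $d/M>L^4$. In particular, Lemma 3.4 applies, and it suffices to treat an admissible $N$.

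Let $j_1$ be the smallest strong index such that all powers of two in $[j_1,2d]$ are strong. Then $j_1\le d/M$. The index $j_1/2\ge L^4$ is not strong, so

$$\sigma_{j_1/2}\le4\sigma_{j_1}. \tag{24}$$

Define

$$D=\min_j\frac{j\,\sigma_{\min\{2j,N\}}}{\sigma_{j/2}}, \tag{25}$$

where $j$ ranges over the powers of two in $[2j_1,2d]$. Let $j_*$ attain the minimum. We have $j_*^2\sigma_{\min\{2j_*,N\}}\ge F/8$. For $j_*\le d$ this holds because $2j_*$ is strong, and for $j_*=2d$ it follows from (23) at $N$. Using (14), and also taking $j=2j_1$ in (25), we find

$$j_*\sigma_{j_*/2}\ge\frac F{8D},\qquad L^{14}\le\frac F{3072\kappa}\le D\le\frac{2d}M. \tag{26}$$

Let $d'$ be the power of two in $(D/(2L^7),D/L^7]$, and put $X=L^{15}d'^2/F$. Then

$$L^5\le d'\le d/M,\qquad \kappa^{-2}\le D^2/F\le X\le1.$$

*Step 3: damping on $[X,1/(2\sigma_N)]$.* We apply (15) to three kinds of intervals.

- For a power of two $j\in[2j_1,d]$, take $\alpha=1/(8\sigma_{j/2})$. Then $\alpha\sum_{i=j}^{N-1}\sigma_i\ge\alpha j\sigma_{2j}\ge D/8$.
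- For $j=N-h$, take $\alpha=1/(8\sigma_d)$. Here $\sigma_j=\sigma_N$, and the corresponding quantity is $\alpha h\sigma_N\ge D/(16L^2)$.
- For $j=j_*/4$, take $\alpha=D^2/F$. By (26), the corresponding quantity is at least $\alpha(j_*/4)\sigma_{j_*/2}\ge D/32$.

The first two kinds cover $[1/(8\sigma_{j_1}),1/(2\sigma_N)]$. Since $j_*/4\ge j_1/2$, (24) shows that the third covers $[D^2/F,1/(8\sigma_{j_1})]$. There are at most $2L$ intervals. Put

$$E'=(\mathcal I\cap[0,X])\cup(Z\cap[1/(2\sigma_N),1]).$$

By (15), (16), and (26),

$$\|(I-P_{E'})y_{N+1}\|\le2L\,e^{L^5-D/(512L^2)}+e^{-D}\le e^{-D/L^4}\le e^{-d'L^3}.$$

*Step 4: the rest of $E'$ lies in a few short intervals.* Let $\lambda\in Z$ with $\lambda\ge1/(2\sigma_N)$. Since $N$ is regular, (3) and (13) give $q_N(-\lambda)\ge33/32$. The polynomial $f=1-q_N^2$ has degree $4b$, and $|f(-\lambda)|\ge q_N(-\lambda)^2/17$. Taking the product over its complex zeros, with multiplicity, gives

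$$\prod_{f(z)=0}\frac{|\lambda-z|}{|\lambda+z|}=\left|\frac{f(\lambda)}{f(-\lambda)}\right|\le17\omega.$$

Some nonzero zero $z$ therefore satisfies $|\lambda-z|\le(17\omega)^{1/(4b)}|\lambda+z|$. With $\rho=|z|$, it follows that

$$|1-\lambda/\rho|\le4(17\omega)^{1/(4b)}\le M^{-1/(50b)}\le\kappa^{-3/R}. \tag{27}$$

Thus $E'\setminus[0,X]$ is covered by intervals $|1-\lambda/\rho_i|\le\kappa^{-3/R}$ with centers $\rho_1\le\dots\le\rho_k$, where $k\le4b$. We keep only intervals that meet $E'\setminus[0,X]$. Then $\rho_i\ge\max\{X,1/\kappa\}/2$.

*Step 5: the new polynomials.* As in the usual treatment of outlying eigenvalues [15], set

$$g'_\nu(\lambda)=T_\nu(1-2\lambda/X)\prod_{i=1}^k(1-\lambda/\rho_i)^{\nu R(1+R)^{i-1}}.$$

Its degree is $\nu(1+R)^k\le b'\nu$. On $\mathcal I$, the Chebyshev factor has modulus at most $\kappa^{3\nu}$, and each linear factor has modulus at most $\kappa^3$. On $[0,X]$, all factors have modulus at most one.

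On the part of the $i$th interval in $\mathcal I$, the factors preceding the $i$th power contribute at most $\kappa^{3\nu(1+R)^{i-1}}$. By (27), the $i$th power cancels this bound. The later factors have modulus at most one. Hence $|g'_\nu|\le1$ on $E'$.

Finally, $g'_\nu(-s)\ge T_\nu(1+2s/X)\ge1+2\nu^2s/X$. This proves (19) for the new parameters. $\square$

## 4. Estimates for the Total Iteration Number

We first treat restarted CG. A *schedule with budget $K$* is a random finite sequence of positive integers with the following two properties:

- Its sum is always at most $K$.
- For every $B$ with spectrum in $\mathcal I$ and every $y_0$, the cycles with these lengths reduce $\|y_0\|_0$ by at least the factor $e$, with probability at least $1/2$.

The distribution of the sequence may not depend on $B$, $y_0$, or the dimension.

**Theorem 4.1.** *For every $\delta\in(0,1]$ and $\kappa\ge\kappa_0(\delta)$, there is a schedule with budget*

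$$K=\sqrt\kappa\,(\ln\kappa)^{30/\delta}$$

*whose terms are all at most $\kappa^\delta$.*

*Proof.* Let $\ell=\lceil2/\delta\rceil$, and let $M$ be as in Theorem 3.1. Put $b_1=1$, and obtain $b_{i+1}$ from $b_i$ by (20). Let $d_1$ be the power of two in $[\sqrt\kappa L^{8\ell},2\sqrt\kappa L^{8\ell})$.

One *epoch* is drawn as follows.

1. Choose $d_2,\dots,d_\ell$ independently and uniformly among the powers of two in $[1,d_1]$.
2. For each $i$, independently choose an integer $N_i$ uniformly in $(2d_i,3d_i]$.
3. For $i=1,\dots,\ell$ in turn, list the lengths $b_i\min\{M,\lceil d_i/j\rceil\}$ for $j=1,\dots,N_i$.

Since $b_\ell$ depends only on $\delta$, every length is at most $b_\ell M\le\kappa^\delta$. By (22), their sum is at most $2\ell b_\ell d_1L$.

The first residual of the epoch is $(d_1,d_1^2,1)$-localized, with $E=\mathcal I$ and $g_\nu(\lambda)=T_\nu(1-2\lambda)$. Put $F_i=d_1^2L^{-15(i-1)}$. Then $\kappa L^{15}\le F_i\le\kappa^2$ for $i\le\ell$.

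Suppose that the run is stalled before the $i$th group, with a $(d_i,F_i,b_i)$-localized residual and $L^5\le d_i\le d_1/M^{i-1}$. Then $d_i^2\le F_i$, so Theorem 3.1 applies. With conditional probability at least $1/2$, one of its two alternatives occurs. In the second alternative, and for $i<\ell$, the next value $d_{i+1}$ equals $d'$ with probability at least $1/L$.

For $i=\ell$ the second alternative is impossible, because it would give

$$L^5\le d'\le d_1/M^\ell\le1.$$

Hence the epoch is not stalled with probability at least $(2L)^{-\ell}$.

Concatenate $\lceil(2L)^\ell\rceil$ independent epochs. The required reduction occurs with probability at least $1-e^{-1}$. The total length is at most $C_\delta\sqrt\kappa L^{9\ell+1}$, which is at most $K$ since $9\ell+1\le28/\delta$. $\square$

The order $\kappa$ can also be improved with an absolute bound on the lengths.

**Theorem 4.2.** *For all sufficiently large $\kappa$, there is a schedule with budget*

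$$K=\kappa\exp(-\sqrt{\ln\kappa}/50)$$

*whose terms are all equal to $1$ or $40$.*

*Proof.* Put

$$d=\lceil\sqrt\kappa\rceil,\qquad M=\kappa^{1/4},\qquad W=\lfloor\sqrt L/9\rfloor,\qquad \Theta=(5/4)^{W-1}.$$

Thus $\Theta$ grows faster than every power of $L$ and more slowly than every positive power of $\kappa$. Also $\Theta^{4W}\le M^{1/20}$.

An epoch now consists of $W$ independent *sweeps*. Each sweep has $N$ cycles of length $1$, with $N$ uniform among the integers in $(2d,3d]$, followed by $d$ cycles of length $40$. Let $T$ be the sum of $\tau_k$ over the epoch.

We claim that if the epoch is stalled and all its values of $N$ are admissible in Lemma 3.4, applied with $b=1$ and $\delta=1/2$, then

$$T\ge d\Theta. \tag{28}$$

Suppose instead that $T<d\Theta$.

Put $\beta_i=M^{-1}\Theta^{-4i}$, so that $M^{-21/20}\le\beta_i\le M^{-1}$ for $1\le i\le W$. Let $G_i$ be the sum of $1/\rho$ over all zeros $\rho\ge\beta_i$ of the polynomials used in the first $i$ sweeps. At most $T\beta_1\le d$ zeros lie below $\beta_1$. Hence

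$$d\le G_1\le\dots\le G_W<d\Theta.$$

Some $i\ge2$ therefore satisfies $G_i\le5G_{i-1}/4$. Write $\beta=\beta_{i-1}$ and $X=16\Theta^2\beta_i=16\beta/\Theta^2$.

Let $Q$ be the product of the cycle polynomials from the start of the epoch to any moment of sweep $i$. For $\lambda\in[X,\beta]$, split its zeros into those counted by $G_{i-1}$, the remaining zeros at least $\beta_i$, and those below $\beta_i$. Using $\ln(1+z)\le\sqrt z$ for the last class, we obtain

$$\ln|Q(\lambda)|\le-\lambda G_{i-1}+\lambda(G_i-G_{i-1})+T\sqrt{\lambda\beta_i}\le-\lambda d/2.$$

Throughout sweep $i$, the residual on $[X,\beta]$ thus has norm at most $e^{-Xd/2}$. Here $Xd\ge\kappa^{1/5}$.

Now use the notation of Lemma 3.4 for the length-one cycles of this sweep, and put $\tau=-q_N'(0)$. By (13) and (14),

$$2\le\tau\le\sigma_N\le32\Theta,\qquad \sigma_N\le16\tau.$$

Set $Z'=Z\cap[1/(2\sigma_N),1]$. Apply (15) with $j=N-h$ and $\alpha=\beta$, and then apply (16). After the length-one cycles, the residual on $[\beta,1]\setminus Z'$ has norm at most $2e^{-d\beta/L^3}$.

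Consider the polynomials

$$\phi(\lambda)=\frac{1-q_N(\lambda)^2}{2\tau\lambda},\qquad g(\lambda)=(1-2\lambda/X)\phi(\lambda)^{12}.$$

The degree of $g$ is $37$. Since $X\le1/\tau$, we have $0\le\phi\le1$ on $[0,X]$. Also $\phi(-X)\ge1$, so $g(-X)\ge3$. On $Z'$,

$$|\phi|\le16\omega(1+\tau)^4\le M^{-1/11},\qquad |g|\le2M^{21/20-12/11}\le1.$$

On all of $\mathcal I$, we have $|\phi|\le\kappa^2$ and $|g|\le\kappa^{25}$.

Take $E=[0,X]\cup Z'$ and $J=\lfloor d\beta/L^5\rfloor$. Before each of the first $J$ cycles of length $40$ in this sweep, the residual $y$ satisfies

$$\|g(B)(I-P_E)y\|\le\kappa^{25}\big(e^{-Xd/2}+2\kappa^{40J}e^{-d\beta/L^3}\big)\le\kappa^{-2}.$$

By Lemma 2.3, each of these cycles has $a_j(X)\ge1/3$. Summing (5) and using (3) and (8) gives

$$J/3\le XT+L\le16d\beta/\Theta+L.$$

This is false for large $\kappa$, which proves (28).

By Lemma 3.4, whatever its starting residual, an epoch either is not stalled or satisfies (28) with probability at least $1-6W/L\ge3/4$. Concatenate $\lceil8\kappa/(d\Theta)\rceil$ independent epochs. By Markov's inequality, with probability at least $1/2$, at least half of them have this property.

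In that event the whole run cannot be stalled. Otherwise each epoch would be stalled, and $\sum\tau_k\ge4\kappa$ would contradict (8). The total length is at most $400W\kappa/\Theta$. This is at most $K$ for large $\kappa$, because $\ln(5/4)/9>1/50$. $\square$

Both theorems also hold for restarted MINRES, or equivalently restarted GMRES, on Hermitian positive definite systems, with the Euclidean residual norm. Indeed, $\|p(B)y\|=\|p(B)B^{1/2}y\|_0$, so these methods generate the CG polynomials of the starting residual $B^{1/2}y$.

We can now return to the eigenvalue problem.

**Theorem 4.3.** *Let $\kappa$, the schedule, and its budget $K$ be as in Theorem 4.1 or Theorem 4.2. There is $c>0$, depending only on $\kappa$ and $K$, with the following property. Let $A$ satisfy (1), and suppose that*

$$\theta_0-\lambda_1\le c(\lambda_2-\lambda_1).$$

*Run Algorithm 1 in exact arithmetic, taking its inner iteration numbers from independent repetitions of the schedule. For every $\varepsilon\in(0,1)$, the expected total number of inner steps needed to reach*

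$$\theta_k-\lambda_1\le\varepsilon(\theta_0-\lambda_1)$$

*is at most $2K\lceil\ln(1/\varepsilon)\rceil$. The same bound holds for restarted CG to reach $\|y_k\|_0\le\varepsilon\|y_0\|_0$, for every $B$ with spectrum in $\mathcal I$ and every $y_0$.*

*Proof.* Choose $c$ from Lemma 2.1 with $\xi=e^{-1}-e^{-2}$. Since $\theta_k$ never increases, the lemma applies at the start of every repetition. Conditional on the past, each repetition reduces $\theta-\lambda_1$ by at least the factor $e$ with probability at least $1/2$.

The expected number of repetitions needed for $\lceil\ln(1/\varepsilon)\rceil$ such reductions is at most twice that number. Each repetition costs at most $K$ inner steps. For restarted CG, the same count follows directly from the definition of a schedule. $\square$

The exponent $1/2$ in Theorem 4.1 cannot be lowered. On the example of Lemma 3.1, no sequence of cycles of total length at most $m$ does better than one cycle of length $m$. Since

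$$\ln T_m\left(\frac{\kappa+1}{\kappa-1}\right)\le\frac{2m}{\sqrt\kappa-1},$$

every schedule has budget at least $(\sqrt\kappa-1)/2$. By Lemma 2.1, a lower bound of the same order holds locally for Algorithm 1.

## 5. Concluding Remarks

We have shown that long inner iterations are not needed for a nearly optimal local convergence rate of the simplified JD method. Under the restriction $m_k\le\kappa^\delta$, every constant choice has worst-case cost at least of order $\kappa^{1-\delta}$ per digit. A suitable random choice has expected cost $\sqrt\kappa$ times a power of $\ln\kappa$. Letting $\delta$ tend to zero sufficiently slowly gives inner iteration numbers $\kappa^{o(1)}$ and cost $\kappa^{1/2+o(1)}$.

For inner iteration numbers bounded by an absolute constant, we have proved only the smaller gain $\exp(\sqrt{\ln\kappa}/50)$. We have not determined whether they can give cost $\kappa^\gamma$ for some $\gamma<1$, or whether the randomness can be removed. The threshold $\kappa_0(\delta)$ in our proof is very large, and the JD neighborhood is not quantified. The argument also relies on exponentially small residual components, so it makes no claim about floating-point performance.
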